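\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bond chaos and partially averaged free energy fluctuations\\
in the low-temperature Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of the Sherrington-Kirkpatrick free energy is an integral of the
mean squared overlap $R^2$ of two systems whose bonds have correlation $1-t$.
We evaluate the integrand for Gaussian bonds, zero field and every fixed
inverse temperature $1<\beta<\infty$. At fixed $t>0$, the disorder averaged law
of $\sqrt N R$ tends to a Gaussian whose variance is an explicit functional of
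the Parisi measure. For any $\eta>0$ and all $t\ge N^{-4/15+\eta}$, the mean
squared overlap is of order $1/(Nt^2)$, and the free energy averaged over a
fraction $t$ of the disorder has variance of order $(1-t)/t$. In terms of the
bond distance $\epsilon$, the overlap variance in this range scales as
$\epsilon^{-4}$, where the replica calculation gave $\epsilon^{-3}$. Smaller
perturbations are not covered.
\end{abstract}

\maketitle

The size $N^\mu$ of the sample-to-sample fluctuations of the free energy $F$ is
one of the basic finite size properties of the Sherrington-Kirkpatrick (SK)
model \cite{SK}. Aspelmeier \cite{A1,A2} expressed $\Var F$ exactly as an
integral of overlap moments of two systems at bond distance $\epsilon$. Two
moments occur, one with two replicas and one with four. He estimated the first
by a nonrigorous replica calculation and concluded that $\mu\le\frac14$ in the
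spin glass phase. The second was left undetermined in that phase.

These moments measure bond chaos, the loss of overlap caused by a small change
of the couplings \cite{BM}. They contain more information than the variance,
since they determine the weight of $F$ in each degree of its Wiener (Hermite)
expansion. The prediction of \cite{A1,A3} for $N^{-1/5}\ll\epsilon\ll1$ is a
Gaussian overlap with variance of order $1/(N\epsilon^3)$.

Here we compute both moments rigorously throughout the spin glass phase at
positive temperature. We find their exact limits and the limit law of the
overlap at every fixed $\epsilon>0$. We also find their orders of magnitude for
$N^{-2/15+\eta}\le\epsilon\le1$. In that range the overlap variance is of order
$1/(N\epsilon^4)$, so the predicted exponent has to be corrected.

The method for small $\epsilon$ is to show that, after part of the disorder is
averaged out, the free energy depends essentially on the eigenvalues of the
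coupling matrix alone. Its response to the top eigenvalues is then estimated
with fractional moments and with Guerra's interpolation \cite{Guerra}. The
exact limits come from a cavity expansion in the manner of \cite{Talagrand},
closed with Chebyshev polynomials of the coupling matrix. We use estimates of
Aronow and Lopatto \cite{AL}, and also their observation that the disorder is
log-concave once a Gibbs sample is fixed.

Much is now known about the total variance for $\beta>1$. Chatterjee
\cite{Chatterjee} proved $\Var F=O(N/\log N)$, and Aronow and Lopatto
\cite{AL} placed it between the orders $N^{4/15}$ and $N^{7/15}$. Two preprints
by OpenAI \cite{OpenAI} establish the value $\mu=\frac16$ predicted in
\cite{CPSV}, the convergence of $N^{-1/3}\Var F$, and a limit law. We neither
use nor improve that exponent. Our results concern the integrand, about which
less was known. Chatterjee \cite{Chatterjee} bounded the mean squared overlap
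by a negative power of $N$ which degenerates as $\epsilon\to0$. Chen
\cite{Chen} showed that macroscopic overlaps are exponentially unlikely. The
variance bound of \cite{OpenAI} gives $O(N^{-2/3}\epsilon^{-2})$ for the mean
squared overlap, which at fixed $\epsilon$ exceeds the true order by a factor
$N^{1/3}$.

Above the critical temperature the answer is classical. If the bonds have
correlation $\rho=(1+\epsilon^2)^{-1/2}$, the overlap variance is
asymptotically
\begin{equation}
\frac1N\,\frac1{1-\rho\beta^2}.
\label{high}
\end{equation}
Integration in $\rho$ gives the variance in the central limit theorem of
Aizenman, Lebowitz and Ruelle \cite{ALR}. For the critical point see
\cite{DH}. Equation~\eqref{S} below extends \eqref{high} to the phase with
broken replica symmetry.

\paragraph{Correlated Hamiltonians.}
Fix $1<\beta<\infty$. For a real symmetric $N\times N$ matrix $X$ put
\[
F(X)=\log\sum_{\sigma\in\{\pm1\}^N}e^{\beta\sigma\cdot X\sigma/2}.
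\]
Let $W,W',W''$ be independent GOE matrices, with density proportional to
$e^{-N\Tr X^2/4}$, and write $F=F(W)$. The diagonal only adds the independent
Gaussian $\frac\beta2\Tr W$, of variance $\beta^2/2$, to the usual SK free
energy. For $0\le t\le1$ set $\rho=1-t$ and
\[
W^{(1)}=\sqrt\rho\,W+\sqrt t\,W',\qquad W^{(2)}=\sqrt\rho\,W+\sqrt t\,W''.
\]
The two matrices have correlation $\rho$, so $t\sim\epsilon^2/2$ for small
$\epsilon$. Given the disorder, draw independent replicas
$\sigma^1,\sigma^2,\dots$ from the Gibbs measure of $W^{(1)}$ and
$\tau^1,\tau^2,\dots$ from that of $W^{(2)}$. Let $\nu$ denote the average over
replicas and disorder. Put $R_{ab}=\sigma^a\cdot\tau^b/N$ and $R=R_{11}$. The
two moments in the identities of \cite{A1} are, after rescaling,
\[
S_N(t)=N\nu(R^2),\qquad
D_N(t)=N^2\nu\big((R_{11}^2-R_{12}^2)(R_{11}^2-R_{21}^2)\big).
\]

The partially averaged free energy is
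$U_t(X)=\E F(\sqrt\rho X+\sqrt tW')$, and we write $U_t=U_t(W)$. If
$F=\sum_kF_k$ is the Wiener expansion, then $U_t=\sum_k\rho^{k/2}F_k$.
Gradients are taken in the Frobenius norm $\|\cdot\|_{\rm F}$. The standard
Gaussian coordinates are those of $\sqrt{N/2}\,W$, and $\|\cdot\|_2$ is the
$L^2$ norm over the disorder. We have $\nabla U_t=\frac\beta2\sqrt\rho\,M_t$,
where $M_t=\E[\sigma^1(\sigma^1)^T\mid W]$, and
$S_N=\E\|M_t\|_{\rm F}^2/N$. Hence
\begin{equation}
S_N(t)=\frac2{\beta^2}\sum_{k\ge1}k\rho^{k-1}\|F_k\|_2^2,\qquad
\Var U_t=\frac{\beta^2}2\int_t^1S_N(s)\,ds,\qquad
D_N=-\frac2{\beta^2}S_N'.
\label{identity}
\end{equation}
The last identity is Gaussian differentiation in $\rho$. At $t=0$ the middle
one is the relation between fluctuations and chaos, in the form of
\cite{Chatterjee}. Note that $S_N$ is convex and nonincreasing, and
$1\le S_N\le N$.

Let $\alpha$ be the distribution function of the Parisi measure. The limit of
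$\E F/N$ is $\mathcal P=\Phi(0,0)-\frac{\beta^2}2\int_0^1u\alpha(u)\,du$, where
\[
\Phi_u=-\tfrac{\beta^2}2(\Phi_{xx}+\alpha\Phi_x^2),\qquad
\Phi(1,x)=\log(2\cosh x).
\]
Define $\chi(u)=\beta\int_u^1\alpha(v)\,dv$,
$\omega_k=(k+1)\int_0^1\chi(u)^k\,du$, and
\begin{equation}
S(t)=\sum_{k\ge0}\rho^k\omega_k^2
=\int_0^1\!\!\int_0^1
\frac{1+\rho\chi(u)\chi(v)}{(1-\rho\chi(u)\chi(v))^3}\,du\,dv.
\label{S}
\end{equation}
In the high temperature case $\alpha\equiv1$ one has $\omega_k=\beta^k$, which
gives back \eqref{high}. Below, $\asymp$ means that the ratio is bounded above
and below by positive constants depending only on $\beta$ and $\eta$.

\begin{theorem}\label{order}
Fix $1<\beta<\infty$ and $\eta>0$. For all large $N$, uniformly in
$N^{-4/15+\eta}\le t\le1$,
\[
S_N(t)\asymp t^{-2},\qquad D_N(t)\asymp t^{-3},\qquad
\Var U_t\asymp\frac{1-t}t.
\]
Moreover $\sum_{k=1}^n\|F_k\|_2^2\asymp n$, uniformly in
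$1\le n\le N^{4/15-\eta}$.
\end{theorem}

\begin{theorem}\label{limit}
Fix $1<\beta<\infty$ and $0<t\le1$, and let $N\to\infty$.

(i) Under $\nu$, the variable $\sqrt NR$ converges in law, and with all
moments, to a centered Gaussian of variance $S(t)$.

(ii) $D_N(t)\to-2S'(t)/\beta^2$, and
$\|F_k\|_2^2\to\beta^2\omega_{k-1}^2/(2k)$ for each fixed $k\ge1$.

(iii) $U_t-\E F$ converges in law to a centered Gaussian of variance
$\frac{\beta^2}2\int_t^1S(s)\,ds$.

\noindent The limit function satisfies
$S(t)\sim\pi/(2\beta\alpha'(0)t^2)$ as $t\downarrow0$.
\end{theorem}

\paragraph{Known estimates.}
In the proofs we fix $0<\eta<\frac1{10}$, take $N$ large, and put
\[
t_0=N^{-4/15+\eta},\qquad\delta=N^{-2/3+\eta}\le t_0^{5/2}.
\]
Constants $c,C$ may change from line to line. An event holds \emph{with
overwhelming probability} (w.o.p.) if its complement has probability
$O(N^{-A})$ for every $A$. All quantities below are bounded by polynomials in
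$N$ and in the norms of the Gaussian variables. Such complements are therefore
negligible in expectations, and we discard them without comment.

Aronow and Lopatto \cite[Theorems 1.1 and 1.4, Eq.~(1.15)]{AL} prove that, for
all sufficiently small $x>0$,
\begin{equation}
0\le N\mathcal P-\E F\le CN^{1/3},\qquad\Var F\le CN^{7/15},\qquad
\log\E e^{xF}\le xN\mathcal P+CNx^6.
\label{AL}
\end{equation}
A convex function $f$ of a Gaussian vector satisfies
$\PP(f\le\E f-y\sqrt{\Var f})\le e^{-cy^2}$ for $y>1$ \cite{PV}. Combining this
with \eqref{AL} at $x=N^{-2/15}$ gives a constant $C_0$ such that
\begin{equation}
\PP\big(|F-N\mathcal P|>C_0N^{1/3}\big)\le e^{-8N^{1/5}}.
\label{conc}
\end{equation}

The Parisi measure is supported on an interval starting at $0$ \cite{Lopatto}.
The function $\alpha$ is $C^1$ near $0$, and
\begin{equation}
\alpha(0)=0,\qquad\alpha'(0)>0,\qquad
\Phi_{xx}(0,0)=\int_0^1\alpha(u)\,du=1/\beta;
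\label{parisi}
\end{equation}
see \cite[Theorems 1 and 2]{Pei} and \cite[Sec.~1.2, Step 4]{AL}. In particular
$0\le\chi\le\chi(0)=1$. All $x$-derivatives of $\Phi$ of positive order are
bounded, and the minimizer of the Parisi functional is unique \cite{AC}.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W$. Define
$\gamma_i$, $0\le i\le N$, by giving $[\gamma_i,2]$ semicircle mass $i/N$, and
let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$. Then
$\gamma_{i-1}-\gamma_i\le\delta$. We call $\lambda$ \emph{rigid} if
$\max_i|\lambda_i-\gamma_i|\le\delta$. This holds w.o.p.\ \cite{EYY}. For
$0<r\le\frac12$ we have $\PP(\lambda_1\ge2+4r^2)\ge ce^{-CNr^3}$
\cite[Theorem 4]{LR}. The density of the ordered eigenvalues is a product of
one-variable factors and the totally positive factors
$(\lambda_i-\lambda_j)_+$, $i<j$. Increasing events are therefore positively
correlated \cite{KR}, and
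\begin{equation}
\PP\big(\lambda_1\ge2+4r^2,\ \lambda_i\ge\gamma_i-\delta\text{ for all }i\big)
\ge ce^{-CNr^3}.
\label{outlier}
\end{equation}

\paragraph{Tail of the overlap distribution.}
The first step is to show that $R^2$ is much smaller than $t$.

\begin{lemma}\label{tail}
For $t_0\le t\le1$ we have
$\PP(|R|\ge N^{-\eta/2}\sqrt t)\le4\exp(-N^{1/15}/3)$.
\end{lemma}

\begin{proof}
Put $\kappa=\frac13N^{-\eta/2}\sqrt t\ge\frac13N^{-2/15}$. Let $v$ be a unit
vector which is a function of $W$ and of auxiliary independent randomness.
Given $W$ and $v$, the shift of $W'$ by $N^{-2/5}vv^T$ has squared
Cameron-Martin norm $N^{1/5}/2$. The Cauchy-Schwarz inequality and \eqref{conc}
give
\[
\PP\big(F(W^{(1)}+\sqrt tN^{-2/5}vv^T)>N\mathcal P+C_0N^{1/3}\big)
\le e^{N^{1/5}/4-4N^{1/5}}.
\]
Now use \eqref{conc} to bound $F(W^{(1)})$ from below. With probability at
least $1-e^{-3N^{1/5}}$, the Gibbs average of
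$\exp(\frac\beta2\sqrt tN^{-2/5}(v\cdot\sigma^1)^2)$ is at most
$\exp(2C_0N^{1/3})$. Since
$\sqrt tN^{3/5}\kappa\ge\frac13N^{1/3+\eta/2}$, Markov's inequality yields
\begin{equation}
\PP\big((v\cdot\sigma^1)^2\ge N\kappa\big)\le e^{-2N^{1/5}}.
\label{cap}
\end{equation}

Let $n=\lceil1/\kappa\rceil\le6N^{2/15}$. Let $x_0,\dots,x_n$ be copies of
$\sigma^1/\sqrt N$ that are independent given $W$, each with its own copy of
$W'$. Put $s_j=x_1+\dots+x_j$. By \eqref{cap}, outside an event of probability
$ne^{-2N^{1/5}}$,
\[
s_{j-1}\cdot x_j\le\sqrt\kappa\,|s_{j-1}|\quad(2\le j\le n),\qquad
s_n\cdot x_0\le\sqrt\kappa\,|s_n|.
\]
Then $|s_j|^2\le(|s_{j-1}|+\sqrt\kappa)^2+1$, so
$|s_j|\le\sqrt j+j\sqrt\kappa$ by induction. It follows that
$s_n\cdot x_0\le2n\kappa$. Conditioning on $(W,x_0)$ and using Jensen's
inequality,
\[
\PP(R\ge3\kappa)^n\le\PP(x_0\cdot x_j\ge3\kappa\text{ for }1\le j\le n)
\le ne^{-2N^{1/5}}.
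\]
Take the $n$th root and use the symmetry of $R$.
\end{proof}

\paragraph{Averaging over eigenvectors.}
Let $O$ be a Haar orthogonal matrix and put $V_t(X)=\E_OU_t(OXO^T)$. Haar
averaging is an orthogonal projection that commutes with the Wiener expansion.
We write $\bar F_k$ for the image of $F_k$, so that
$V_t=V_t(W)=\sum_k\rho^{k/2}\bar F_k$.

\begin{lemma}\label{rotation}
For all $0\le t\le1$ we have $\|U_t-V_t\|_2^2\le CN\nu(R^4)$.
\end{lemma}

\begin{proof}
Let $\mathcal L_{ij}$ generate conjugation by rotations of the $(i,j)$ plane.
The orbits of a symmetric matrix under $SO(N)$ and $O(N)$ coincide. The
Poincar\'e inequality on $SO(N)$ \cite[Sec.~4.4]{AGZ} and permutation symmetry
therefore give
\[
\|U_t-V_t\|_2^2\le\frac CN\sum_{i<j}\|\mathcal L_{ij}U_t\|_2^2
\le CN\|\mathcal L_{12}U_t\|_2^2.
\]
Up to a multiple of $\Tr W$, which is invariant, $U_t$ is a function of
$g_{ij}=\sqrt NW_{ij}$, $i<j$. Its coefficients $\hat U(G)$ in the orthonormal
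Hermite basis are indexed by multigraphs $G$. Invariance under the sign change
of any one spin forces all vertex degrees to be even. Let $a$ be the
multiplicity of the edge $12$ in $G$, and let $b$ be the number of other edges
meeting $\{1,2\}$.

If $a=0$ and $b\le3$, then either $b=0$, or $b=2$ and both edges meet the same
vertex of $\{1,2\}$. By the symmetry between $1$ and $2$, these terms add up to
\[
A+\sum_{j,k\ge3}A_{jk}(g_{1j}g_{1k}+g_{2j}g_{2k}-2\cdot1_{j=k}),
\]
where $A$ and $A_{jk}$ do not involve rows $1$ and $2$. This sum is annihilated
by $\mathcal L_{12}$.

The rotation acts orthogonally on the Gaussian coordinates of rows $1$ and $2$,
with a generator of norm $2$. So $\mathcal L_{12}$ preserves the Hermite degree
in these coordinates and has norm at most $2m$ in degree $m$. If $a\ge1$ or
$b\ge4$, then $(a+b)^2\le C[a^2+b(b-1)(b-2)(b-3)]$. Hence
\[
\|\mathcal L_{12}U_t\|_2^2\le C\Big(\|\partial_{12}U_t\|_2^2
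+\|\partial_{12}^2U_t\|_2^2
+\sum_{e_1,\dots,e_4}\|\partial_{e_1}\cdots\partial_{e_4}U_t\|_2^2\Big),
\]
where $\partial_e=\partial/\partial g_e$ and each $e_l$ runs over
$\{1,2\}\times\{3,\dots,N\}$.

The first two terms are at most $\beta^2\nu(R^2)/N$ and $\beta^4/N^2$. A fourth
derivative of $F$ is $\beta^4N^{-2}$ times a joint Gibbs cumulant of the
variables $\sigma_{e_l}$, where $\sigma_{ij}=\sigma_i\sigma_j$. Writing the
cumulants with replicas, we see that the last sum is a bounded linear
combination of terms
\[
\nu\Big(\prod_{l=1}^4\frac1N\sum_e\sigma_e^{a_l}\tau_e^{b_l}\Big).
\]
The $l$th factor is at most $2|R_{a_lb_l}|+4/N$ in absolute value. H\"older's
inequality and $\nu(R^4)\ge\nu(R^2)^2\ge\nu(R^2)/N\ge N^{-2}$ finish the proof.
\end{proof}

Split $S_N=\bar S+S^\perp$ by replacing $F_k$ in \eqref{identity} with
$\bar F_k$ and with $F_k-\bar F_k$, respectively. Let $t_0\le t\le\frac12$.
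Lemmas~\ref{tail} and \ref{rotation} give
$\|U_t-V_t\|_2^2\le CN^{-\eta}tS_N(t)$. For $L\ge1$ we have
$k\le2L+k(k-1)/L$, and so
\[
S^\perp(t)\le CLN^{-\eta}tS_N(t)+|S_N'(t)|/L.
\]
Taking $L=cN^\eta/t$ with $c$ small, we obtain
\begin{equation}
S_N(t)\le2\bar S(t)+CtN^{-\eta}|S_N'(t)|.
\label{reduce}
\end{equation}

We now regard $V_t$ as a function of the eigenvalues. It is smooth, symmetric,
convex and nondecreasing. Its partial derivatives $p_i$ at $\lambda$ satisfy
$p_1\ge\dots\ge p_N\ge0$ and $\sum_ip_i=\beta N\sqrt\rho/2$. In particular
$V_t$ is $(\beta N/2)$-Lipschitz in the maximum norm. Since $\E V_t=\E F$,
rigidity and \eqref{AL} give the first of the relations
\begin{equation}
V_t(\Gamma)\ge N\mathcal P-CN\delta,\qquad
\bar S(t)=\frac4{\beta^2\rho N}\,\E\sum_ip_i^2.
\label{V}
\end{equation}
The second is derived like \eqref{identity}.

\paragraph{Raising the spectral edge.}
The upper bound on $S_N$ comes from a bound on the response to the top
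eigenvalues.

\begin{lemma}\label{mass}
Let $0\le t\le1$, $t_0\le r\le1$ and $d=\lceil Nr^3\rceil$. If $\lambda$ is
rigid, then $\sum_{i\le d}p_i\le CN\sqrt r$.
\end{lemma}

\begin{proof}
We may assume that $r$ is smaller than a fixed constant. Put $x=\sqrt r$ and
\[
\mathcal Z(X)=\E\exp\big(xF(\sqrt\rho\,OXO^T+\sqrt tW')\big).
\]
This is a nondecreasing function of the eigenvalues of $X$, and
$\E\mathcal Z(W)=\E e^{xF}$.

For a unit vector $v$, the top eigenvalue of $\Gamma+4r^2vv^T$ is at most
$2+4r^2$. By interlacing, its $i$th eigenvalue is at most $\gamma_i+\delta$ for
$i\ge2$. On the event in \eqref{outlier} we therefore have
$\mathcal Z(\Gamma+4r^2vv^T)\le e^{x\beta N\delta}\mathcal Z(W)$. Using
\eqref{AL} and $\delta\le r^{5/2}$, we get
\[
\mathcal Z(\Gamma+4r^2vv^T)\le\exp(xN\mathcal P+CNr^3).
\]

Let $\Pi$ project onto the first $d$ coordinates. A $\frac12$-net of the unit
sphere of its range can be chosen with at most $5^d$ points $v$, and then
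$|\Pi y|^2\le4\max_v(v\cdot y)^2$ for all $y$. Since $z\mapsto z^x$ is
subadditive,
\[
\mathcal Z(\Gamma+r^2\Pi)\le\sum_v\mathcal Z(\Gamma+4r^2vv^T)
\le\exp(xN\mathcal P+CNr^3).
\]
Jensen's inequality gives $V_t(\Gamma+r^2\Pi)\le N\mathcal P+CNr^{5/2}$. By
convexity, rigidity and \eqref{V},
\[
r^2\sum_{i\le d}p_i\le V_t(\operatorname{diag}\lambda+r^2\Pi)
-V_t(\operatorname{diag}\lambda)\le CNr^{5/2}.\qedhere
\]
\end{proof}

Let $t_0\le t\le\frac12$, let $r$ and $d$ be as in the lemma, and let $\lambda$
be rigid. For $i>d$, the lemma at the scale $(i/N)^{1/3}$ and monotonicity give
$p_i\le C(i/N)^{-5/6}$. Hence $\sum_{i>d}p_i^2\le CN/r^2$. Since
$\lambda_1-\lambda_d\le Cr^2$, we also have
\[
\sum_{i\le d}p_i^2=\frac1d\Big(\sum_{i\le d}p_i\Big)^2
+\frac1d\sum_{i<j\le d}(p_i-p_j)^2
\le\frac{CN}{r^2}+\frac{Cr}N\sum_{i<j}
\Big(\frac{p_i-p_j}{\lambda_i-\lambda_j}\Big)^2.
\]
The last quotients are the second derivatives of $V_t$ in the orthonormal
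directions $(v_iv_j^T+v_jv_i^T)/\sqrt2$, where $v_i$ are the eigenvectors of
$W$. The expected sum of their squares is therefore at most
\[
\E\|\nabla^2V_t\|_{\rm F}^2=\frac{N^2}4\sum_kk(k-1)\rho^k\|\bar F_k\|_2^2
\le CN^2|S_N'(t)|.
\]
Together with \eqref{reduce} and \eqref{V}, this gives a constant $C_1$ such
that
\begin{equation}
S_N(t)\le\frac{C_1}{r^2}+C_1r|S_N'(t)|\qquad
\text{whenever }\max(t_0,tN^{-\eta})\le r\le1.
\label{nash}
\end{equation}

Now let $N^\eta t_0\le t_1\le\frac12$ and $r_*=t_1N^{-\eta}$. We may assume
$S_N(t_1)\ge2C_1$. For $t\in[t_1/2,t_1]$ choose
$r=\max(r_*,\sqrt{2C_1/S_N(t)})$ in \eqref{nash}. This gives
\[
1\le2C_1\big(r_*+\sqrt{2C_1/S_N(t)}\big)\frac{|S_N'(t)|}{S_N(t)}.
\]
Integrate over $[t_1/2,t_1]$ and use $1\le S_N\le N$. The result is
\[
t_1/2\le2C_1r_*\log N+CS_N(t_1)^{-1/2}.
\]
The first term on the right is $o(t_1)$, so $S_N(t_1)\le C/t_1^2$. Monotonicity
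extends this to $t_1>\frac12$. As $\eta$ is arbitrary, the upper bound on $S_N$
in Theorem~\ref{order} is proved.

\paragraph{Lowering the spectral edge.}
For the lower bound we show that flattening the top of the spectrum costs free
energy.

\begin{lemma}\label{lower}
There are constants $c,C>0$ with the following property. Let
$t_0\le t\le r\le c$, and let $\Gamma'$ be diagonal with entries
$\gamma_i'=\min(\gamma_i,2-r^2)$. Then
\[
V_t(\Gamma')\le N\mathcal P-cNt^{3/2}r+CNt^{5/2}.
\]
\end{lemma}

\begin{proof}
Put $q=\sqrt t$, $\Psi=\Phi(q,\cdot)$ and
$\vartheta=\frac{\beta^2}2\int_q^1u\alpha(u)\,du$. Let $B_u$ be a Brownian
motion with variance $\beta^2u$.

\emph{A scalar estimate.} It\^o's formula, the Parisi equation and
\eqref{parisi} give $\E\Phi_{xx}(u,B_u)=1/\beta+O(u^2)$. Gaussian integration
by parts and the Cauchy-Schwarz inequality then give
\[
\E\Phi_x(u,B_u)^2\ge\beta^2u\big(\E\Phi_{xx}(u,B_u)\big)^2\ge u-Cu^3.
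\]
By It\^o's formula again,
\[
\E\Psi(B_q)-\vartheta-\mathcal P
=\frac{\beta^2}2\int_0^q\alpha(u)\big(u-\E\Phi_x(u,B_u)^2\big)\,du\le Cq^5.
\]
For $\rho q\le u\le q$ we have
$\frac d{du}\E\Psi(B_u)=\frac{\beta^2}2\E\Psi''(B_u)=\frac\beta2+O(q^2)$. Thus
\begin{equation}
\E\Psi(B_{\rho q})-\vartheta\le\mathcal P-\tfrac\beta2tq+Cq^5.
\label{scalar}
\end{equation}

\emph{Guerra's bound in two stages.} We use the cascade form of the bound
\cite{Guerra,Panchenko}. Approximate $\alpha$ in $L^1[q,1]$ by a step function
whose values increase strictly within $(0,1)$. Until the end of the proof,
$\Psi$ and $\vartheta$ refer to this step function. Both are continuous under
the approximation, and no constant will depend on it.

Let $w_\zeta$ be the weights of the associated Ruelle cascade, with overlaps
$q_{\zeta\zeta'}\in[q,1]$ and $q_{\zeta\zeta}=1$. Take independent Gaussian
fields $z_i(\zeta)$, $i\le N$, with covariance $\beta^2(q_{\zeta\zeta'}-q)$, a
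field $Y(\zeta)$ with covariance $N\beta^2q_{\zeta\zeta'}^2/2$, and a standard
Gaussian vector $y\in\mathbb R^N$. Define
\[
\mathcal A(X,h)=\E_{w,z}\log\sum_{\sigma,\zeta}w_\zeta
\exp\Big(\tfrac\beta2\sqrt\rho\,\sigma\cdot X\sigma
+\sqrt t\,z(\zeta)\cdot\sigma+h\cdot\sigma\Big).
\]
The covariance of $\frac\beta2\sigma\cdot W\sigma+Y(\zeta)$ exceeds that of
$(z(\zeta)+\beta\sqrt q\,y)\cdot\sigma$ by
\[
\tfrac12N\beta^2(\sigma\cdot\sigma'/N-q_{\zeta\zeta'})^2,
\]
which vanishes on the diagonal. Replacing the first process by the second, in
the presence of any independent weights, can only increase the expected
logarithm of the sum. By the cascade recursion, adding $\sqrt s\,Y$ to the
exponent adds $sN\vartheta$ to that expectation. Apply the replacement first to
$\sqrt tW'$, and then, with fresh fields, to $\sqrt\rho W$. This gives
\begin{equation}
U_t(X)+tN\vartheta\le\E_y\mathcal A(X,\beta\sqrt{tq}\,y),\qquad
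\E\mathcal A(W,0)+\rho N\vartheta\le N\E\Psi(B_{\rho q}).
\label{guerra}
\end{equation}
In the second inequality the sites have decoupled. The total field on each has
covariance $\beta^2(q_{\zeta\zeta'}-q)+\beta^2\rho q$.

\emph{Removing the field.} Let $X=O\Gamma'O^T$. For any $\theta>0$, the
arithmetic-geometric mean inequality gives
\begin{equation}
\mathcal A(X,\beta\sqrt{tq}\,y)\le\mathcal A(X',0)
+\frac{N\beta tq}{2\theta\sqrt\rho},\qquad X'=X+\theta yy^T/N.
\label{spike}
\end{equation}
The semicircle integral of $(2-x)^{-1}$ equals $1$, and the density vanishes
like a square root at $2$. Comparing sums with integrals, we find $c_0>0$ such
that
\[
N^{-1}\Tr(2-\Gamma')^{-1}\le1-2c_0r,\qquad N^{-1}\Tr(2-\Gamma')^{-2}\le C/r.
\]
Also $(2-\Gamma')^{-1}\preceq r^{-2}$. Choose $1/\theta=1-c_0r$. By Bernstein's
inequality, $\theta\,y\cdot(2-X)^{-1}y\le N$ with probability at least
$1-e^{-cNr^3}$, hence w.o.p. On this event $X'\preceq2$, and interlacing gives
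$\lambda_i(X')\le\gamma_{i-1}\le\gamma_i+\delta$ for all $i$.

The law of $X'$ is orthogonally invariant. The Haar average of
$\mathcal A(\cdot,0)$ is nondecreasing in the eigenvalues and
$(\beta N/2)$-Lipschitz in their maximum norm. By rigidity,
\[
\E\mathcal A(X',0)\le\E\mathcal A(W,0)+CN\delta.
\]
Combine this with \eqref{guerra} and \eqref{spike}, let the step function tend
to $\alpha$, and apply \eqref{scalar}. We obtain
\[
V_t(\Gamma')\le N\mathcal P
+\frac{N\beta tq}2\Big(\frac{1-c_0r}{\sqrt\rho}-1\Big)+CNq^5+CN\delta.
\]
The bracket is at most $t-c_0r$, and $\delta\le q^5$.
\end{proof}

Take $r=Lt$, where $L$ is a large constant and $t_0\le t\le c/L$. For rigid
$\lambda$, convexity, \eqref{V} and Lemma~\ref{lower} give
\[
\sum_ip_i(\gamma_i-\gamma_i')\ge V_t(\Gamma)-V_t(\Gamma')-CN\delta\ge Nt^{5/2}.
\]
Since $\sum_i(\gamma_i-\gamma_i')^2\le CNr^7$, the Cauchy-Schwarz inequality
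gives $\sum_ip_i^2\ge cN/t^2$. Hence $S_N(t)\ge\bar S(t)\ge c/t^2$. For larger
$t$ use $S_N\ge1$. This completes the proof that $S_N(t)\asymp t^{-2}$.

\paragraph{Replica sums.}
We turn to Theorem~\ref{limit} and fix $t>0$. Constants may now depend on $t$
and on the fixed degrees and numbers of replicas involved. By Lemma~\ref{tail},
$|R_{ab}|\le N^{-\eta/2}$ w.o.p.

Suppose that an expression $f_c$ involves, apart from replica $c$, only the
replicas $1,\dots,n$ of the same system. We write
\[
\ssum_cf_c=\sum_{c\le n}f_c-nf_{n+1}.
\]
Such sums arise from differentiating Gibbs weights. By exchangeability, the
Gibbs average of $\sum_{c\le m}f_c$ is a polynomial in $m\ge n$, and the
average of the starred sum is its value at $m=0$. The same is true for multiple
sums. Under a Gibbs average, starred sums therefore do not depend on $n$ and
may be taken in any order.

Let $P_0=1$, $P_1=x$ and $P_{k+1}=xP_k-P_{k-1}$, with $P_{-1}=0$. These
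Chebyshev polynomials are orthonormal for the semicircle law, and
$|P_k|\le k+1$ on $[-2,2]$. The derivative of $X\mapsto P_k(X)$ in a direction
$A$ is $\sum_{i+j=k-1}P_i(X)AP_j(X)$. Put
\[
K^k_{ab}=\frac1N\sigma^a\cdot P_k(W^{(1)})\sigma^b,\qquad
\tilde K^k_{ab}=\frac1N\tau^a\cdot P_k(W^{(2)})\tau^b,\qquad
Q=K^0,\quad\tilde Q=\tilde K^0.
\]
Here $k$ is an index and not a power. We have
$|K^k_{ab}|,|\tilde K^k_{ab}|\le k+2$ w.o.p. Below, $\phi$ is a fixed finite
product of these variables. The letter $f$ denotes a function of the spins of
finitely many replicas with $|f|\le N^C$.

\begin{lemma}\label{ibp}
For each $k\ge0$,
\[
\nu(\phi fK^{k+1}_{ab})=\beta\,\nu\Big(\phi f\ssum_cQ_{ac}K^k_{cb}\Big)
+o\big(1+\nu(|f|)\big).
\]
The same holds with $\tilde K$ and $\tilde Q$.
\end{lemma}

\begin{proof}
In $N^{-1}\sigma^a\cdot W^{(1)}P_k(W^{(1)})\sigma^b=K^{k+1}_{ab}+K^{k-1}_{ab}$,
integrate by parts in the first factor $W^{(1)}$. Differentiating $P_k$ gives
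\[
\sum_{i+j=k-1}\frac{\Tr P_i(W^{(1)})}N\,K^j_{ab}+O(1/N),
\]
which is $K^{k-1}_{ab}+o(1)$ w.o.p., by rigidity. Differentiating the Gibbs
weights of the first system gives the starred sum in the statement. The weights
of the second system give a starred sum of the terms
$\rho\beta R_{ac}\,N^{-1}\tau^c\cdot P_k(W^{(1)})\sigma^b$, which are $o(1)$
w.o.p. Finally, $\nabla\phi$ has bounded operator norm w.o.p., so
differentiating $\phi$ contributes a factor $O(1/N)$.
\end{proof}

The next lemma identifies the spectral measure of a Gibbs sample. The recursion
in its proof is the familiar multiplication rule for Parisi matrices \cite{MP}.

\begin{lemma}\label{spectral}
For each $k\ge0$ and $\varepsilon>0$, w.o.p.,
\[
|K^k_{11}-\omega_k|\le\varepsilon\qquad\text{and}\qquad
\max_i|(P_k(W^{(1)})\sigma^1)_i|\le N^{1/8}.
\]
\end{lemma}

\begin{proof}
Only one system is involved. As in \cite{AL}, consider the matrix
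$X_{ij}=\sigma^1_i\sigma^1_jW^{(1)}_{ij}$. By gauge symmetry, its density is
proportional to
\[
\exp\big(-\tfrac N4\Tr X^2+\tfrac\beta2\,\mathbf 1\cdot X\mathbf 1-F(X)\big).
\]
Since $F$ is convex, the Bakry-\'Emery criterion makes every $1$-Lipschitz
function of $X$ sub-Gaussian, with variance parameter $2/N$.

Modify $P_k$ outside $[-3,3]$ to make it bounded and Lipschitz. This changes
nothing w.o.p., and it makes $X\mapsto P_k(X)$ Lipschitz in the Frobenius norm.
Then $K^k_{11}=N^{-1}\mathbf 1\cdot P_k(X)\mathbf 1$ is sub-Gaussian with
parameter $C/N$. Each coordinate of $P_k(X)\mathbf 1$ is sub-Gaussian with
parameter $C$, and by symmetry it has the same bounded mean as $K^k_{11}$. This
proves the second assertion. For the first, it remains to show that
$\nu(K^k_{11})\to\omega_k$.

Add $sH(\sigma)$ to the exponent of the Gibbs measure, where $s>0$ and $H$ is
an independent Gaussian process with covariance
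$N\sum_{p\ge1}4^{-p}(\sigma\cdot\sigma'/N)^p$. Consider the relative entropy of
the new law of $(W^{(1)},H,\sigma^1)$ with respect to the old one. It equals
the new mean of $sH(\sigma^1)$ minus the mean increase of the free energy. The
former is at most $s^2N$ by integration by parts, and the latter is nonnegative
by Jensen's inequality. The entropy inequality and the sub-Gaussian bound show
that the mean of $K^k_{11}$ changes by at most $Cs+o(1)$.

The perturbed model is generic. Its overlap array $Q$ therefore converges in
law to a nonnegative ultrametric array that satisfies the Ghirlanda-Guerra
identities, and the limit law of $Q_{12}$ is its Parisi measure
\cite[Chap.~2 and Sec.~3.7]{Panchenko}. As $s\to0$ this measure tends to the SK
Parisi measure, by continuity of the Parisi functional and uniqueness of its
minimizer. So it suffices to compute the limit in the perturbed model. For the
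rest of the proof, $\nu$, $\alpha$ and $\chi$ refer to that model, with the
same $\beta$. Lemma~\ref{ibp} holds there by the same proof.

Put $A_k(u)=(k+1)\int_0^u\chi(v)^k\,dv$. We claim that
\begin{equation}
\nu(fK^k_{ab})\to\E[fA_k(Q_{ab})]
\label{claim}
\end{equation}
for every continuous function $f$ of the overlaps of $n$ replicas and all
$a,b\le n$. On the right, $Q$ is the limit array, with $Q_{aa}=1$. The case
$k=0$ is clear. Assume \eqref{claim} for $k$ and write $A=A_k$. By
Lemma~\ref{ibp},
\[
\nu(fK^{k+1}_{ab})\to\beta\,\E\Big[f\ssum_cQ_{ac}A(Q_{cb})\Big].
\]
With $u=Q_{ab}$, ultrametricity gives
\[
Q_{ac}A(Q_{cb})=Q_{ac}A(Q_{ac}\wedge u)+u\big[A(Q_{cb}\vee u)-A(u)\big].
\]
Condition on the overlaps of the first $n$ replicas. By the Ghirlanda-Guerra
identities, the starred sum over $c$ of any $\psi(Q_{ac})$ has conditional mean
$\psi(1)-\int\psi\,d\alpha$. The limit is thus $\E[fJ(Q_{ab})]$, where
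\[
J(u)=\beta\Big(A(u)+uA(1)
-\int\big[vA(v\wedge u)+uA(v\vee u)\big]\,d\alpha(v)\Big).
\]
The function $J$ is Lipschitz and $J(0)=0$. Almost everywhere,
\[
J'(u)=\chi(u)A'(u)+\beta\int_u^1\alpha(v)A'(v)\,dv=(k+2)\chi(u)^{k+1}.
\]
So $J=A_{k+1}$, which proves \eqref{claim}. Taking $f=1$ and $a=b$ gives the
limit $A_k(1)=\omega_k$.
\end{proof}

\paragraph{Cavity calculation.}
Put $\xi_{ab}=\sqrt NR_{ab}$, $\xi=\xi_{11}$ and $m_j=\nu(\xi^j)$. Fix an
integer $p\ge1$, and write $\approx$ for equality up to $o(1+m_{2p})$. By
H\"older's inequality, any product of at most $2p$ factors $|\xi_{ab}|$ has mean
at most $1+m_{2p}$.

\begin{lemma}\label{cavity}
For every $\phi$ as above,
\[
\nu(\phi\,\xi^{2p-1}\xi_{ab})\approx
(2p-1)\,\nu(\phi\,\xi^{2p-2}Q_{a1}\tilde Q_{b1})
+\rho\beta^2\,\nu\Big(\phi\,\xi^{2p-1}\ssum_{c,d}Q_{ac}\tilde Q_{bd}\,\xi_{cd}\Big).
\]
\end{lemma}

\begin{proof}
For $0\le s\le\rho$, define $\nu_s$ by giving corresponding entries of
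$W^{(1)}$ and $W^{(2)}$ correlation $s$ in rows and columns $1,2$, and
correlation $\rho$ elsewhere. Then $\nu_\rho=\nu$, and each single system has
the same law for all $s$. Put
\[
e^{ab}_i=\sigma^a_i\tau^b_i,\qquad
\xi^-_{ab}=N^{-1/2}\sum_{i\ge3}e^{ab}_i,\qquad\xi_-=\xi^-_{11}.
\]
The $s$-derivative of the covariance between the two Hamiltonians is bounded.
Hence $|\partial_s\nu_s(f)|\le C\nu_s(f)$ for $f\ge0$, and so
$\nu_s(f)\le C\nu(f)$. In particular $|R_{ab}|\le N^{-\eta/2}$ w.o.p.\ under
$\nu_s$. Gaussian differentiation gives
\begin{equation}
\partial_s\nu_s(\phi f)=\frac{\beta^2}{\sqrt N}\,
\nu_s\Big(\phi f\ssum_{c,d}(e^{cd}_1+e^{cd}_2)\,\xi^-_{cd}\Big)
+O(N^{-3/4})\big(1+\nu(|f|)\big).
\label{derivative}
\end{equation}
To check the error, note first that the three entries inside $\{1,2\}$
contribute $O(1/N)$. Next, Lemma~\ref{spectral} and the formula for the
derivative of $P_k$ give
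\[
\sum_j\big|\partial K^k_{ab}/\partial W^{(1)}_{ij}\big|\le CN^{1/8}
\quad\text{w.o.p.},
\]
and likewise for $\tilde K$. The entries have variance $O(1/N)$, so the terms
in which one or two derivatives fall on $\phi$ contribute $O(N^{-3/4})$. One
consequence of \eqref{derivative} is
\begin{equation}
\nu_s(\phi f)=\nu_0(\phi f)+o\big(1+\nu(|f|)\big),\qquad\text{uniformly in }s.
\label{move}
\end{equation}

The average $\nu_0$ is invariant under two operations performed on the second
system alone. One is the gauge transformation at site $1$, and the other is the
exchange of sites $1$ and $2$. Both leave $\phi$ and all $\xi^-_{cd}$
unchanged.

By symmetry between sites, the left side of the lemma equals
$\sqrt N\nu(\phi\,\xi^{2p-1}e^{ab}_1)$. Insert
\[
\xi^{2p-1}=\xi_-^{2p-1}+\frac{2p-1}{\sqrt N}\,\xi_-^{2p-2}(e^{11}_1+e^{11}_2)
+O\big((1+\xi^{2p})/N\big).
\]
The gauge transformation shows that $\nu_0(\phi\,\xi_-^{2p-1}e^{ab}_1)=0$. We
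evaluate the first term by integrating \eqref{derivative} from $0$ to $\rho$,
and then apply \eqref{move} to all terms. Those containing $e^{ab}_1e^{cd}_2$
vanish under $\nu_0$, again by the gauge transformation. What remains is
\[
(2p-1)\,\nu_0(\phi\,\xi_-^{2p-2}e^{ab}_1e^{11}_1)
+\rho\beta^2\,\nu_0\Big(\phi\,\xi_-^{2p-1}
\ssum_{c,d}e^{ab}_1e^{cd}_1\,\xi^-_{cd}\Big).
\]
The exchange of sites replaces $e^{ab}_1e^{cd}_1$ by
$\sigma^a_1\sigma^c_1\tau^b_2\tau^d_2$. Return to $\nu$ by \eqref{move}, and
replace each $\xi^-_{cd}$ by $\xi_{cd}$. Symmetry between sites then turns
$\sigma^a_1\sigma^c_1\tau^b_2\tau^d_2$ into $Q_{ac}\tilde Q_{bd}+O(1/N)$.
\end{proof}

Define $T_0=m_{2p}$ and, for $k\ge1$,
\[
T_k=\beta^2\,\nu\Big(\xi^{2p-1}
\ssum_{a,b}K^{k-1}_{1a}\tilde K^{k-1}_{1b}\,\xi_{ab}\Big).
\]
Apply Lemma~\ref{cavity} to each term of $T_k$. For $k\ge1$, carry out the sums
over $a$ and $b$ by Lemma~\ref{ibp}, using the symmetry of $K^k$. With
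Lemma~\ref{spectral}, we get for every $k\ge0$
\[
T_k\approx(2p-1)\,\nu(\xi^{2p-2}K^k_{11}\tilde K^k_{11})+\rho T_{k+1}
\approx(2p-1)\,\omega_k^2\,m_{2p-2}+\rho T_{k+1}.
\]
Thus, for each fixed $n\ge1$,
\[
m_{2p}\approx(2p-1)\,m_{2p-2}\sum_{k<n}\rho^k\omega_k^2+\rho^nT_n,\qquad
|T_n|\le4\beta^2(n+1)^2m_{2p}+o(1).
\]
The bound on $T_n$ holds because its starred sum has only four terms. Since
$\rho<1$, the remainder can be absorbed on the left when $n$ is large. By
induction on $p$, each $m_{2p}$ is bounded in $N$. Letting $N\to\infty$ and
then $n\to\infty$ gives
\[
m_{2p}\to(2p-1)!!\,S(t)^p.
\]
Odd moments vanish by symmetry. This proves Theorem~\ref{limit}(i).

\paragraph{Consequences for the fluctuations.}
By \eqref{identity}, $S_N$ is a power series in $\rho$ with nonnegative
coefficients, and it converges to $S$ for $0\le\rho<1$. By Vitali's theorem the
convergence is locally uniform in the unit disc. Derivatives and coefficients
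therefore converge, which proves Theorem~\ref{limit}(ii).

For (iii), write $W=\sqrt\rho\,W^{(1)}+\sqrt t\,\hat W$, where $\hat W$ is a
GOE matrix independent of $(W^{(1)},\sigma^1)$. Let
$\Xi_k=\E[P_k(W)\mid W^{(1)}]$. Integration by parts in $\hat W$, as in
Lemma~\ref{ibp}, gives
\[
\Xi_{k+1}=\sqrt\rho\,W^{(1)}\Xi_k-\rho\,\Xi_{k-1}+o(1).
\]
The error tends to zero in every moment of the operator norm. Hence
$\Xi_k=\rho^{k/2}P_k(W^{(1)})+o(1)$, and Lemma~\ref{spectral} gives
$N^{-1}\E\Tr M_tP_k(W)\to\rho^{k/2}\omega_k$. Let $h_n$ be a polynomial with
$h_n'=\sum_{k<n}\rho^{k/2}\omega_kP_k$. By the Gaussian Poincar\'e inequality,
orthonormality and (i),
\[
\Var\big(U_t-\tfrac\beta2\sqrt\rho\,\Tr h_n(W)\big)
\le\frac{\beta^2}{2N}\E\|M_t-h_n'(W)\|_{\rm F}^2
\to\frac{\beta^2}2\sum_{k\ge n}\rho^k\omega_k^2.
\]
The right side tends to zero as $n\to\infty$. Centered traces of polynomials in
$W$ are asymptotically Gaussian \cite[Sec.~2.1.7]{AGZ}, so the same is true of
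$U_t-\E F$. The variance follows from \eqref{identity} by dominated
convergence.

By \eqref{parisi}, $\chi(u)=1-\frac12\beta\alpha'(0)u^2+o(u^2)$. Laplace's
method gives $\omega_k^2\sim\pi k/(2\beta\alpha'(0))$, and summation gives the
stated behavior of $S$ as $t\downarrow0$. Theorem~\ref{limit} is proved.

It remains to deduce the other assertions of Theorem~\ref{order} from
$S_N\asymp t^{-2}$, which we may use with $\eta/2$ in place of $\eta$. The
estimate for $\Var U_t$ follows from \eqref{identity}. Let $L$ be a large
constant. Convexity gives
\[
\frac{S_N(t)-S_N(Lt)}{Lt}\le|S_N'(t)|\le\frac{2S_N(t/2)}t,
\]
where the left inequality requires $t\le1/L$. For $t>1/L$ we use instead
$|S_N'(t)|\ge|S_N'(1)|\to\omega_1^2>0$. Hence $D_N\asymp t^{-3}$.

Finally, $\sum_{k=1}^n\|F_k\|_2^2\le2\Var U_{1/(2n)}\le Cn$. For $n\ge2L$ and
$t=L/n$, Eq.~\eqref{identity} gives
\[
\sum_{k=1}^n\|F_k\|_2^2\ge\Var U_t-\frac{\beta^2}{2n}S_N(t)
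\ge\frac{cn}L-\frac{Cn}{L^2},
\]
which is of order $n$ when $L$ is large. For $n<2L$ use
$\|F_1\|_2^2=\beta^2/2$. This completes the proof of Theorem~\ref{order}.

\paragraph{Discussion.}
Both integrands in Aspelmeier's relation are now known exactly at fixed bond
distance, at every positive temperature in the spin glass phase. Letting
$N\to\infty$ and then $\epsilon\to0$, Theorem~\ref{limit} gives
\[
N\nu(R^2)\sim\frac{2\pi}{\beta\alpha'(0)\,\epsilon^4}.
\]
Theorem~\ref{order} shows that this order persists down to
$\epsilon=N^{-2/15+\eta}$, and that the four-replica moment is of order
$1/(N^2\epsilon^6)$ there. The law $\epsilon^{-3}$ was obtained in \cite{A1} by
exponentiating the \emph{average} free energy cost of a constrained overlap. Our
theorems concern the averaged overlap law and make no claim about that cost.
They show that the resulting approximation cannot be used for the moments in
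the fluctuation identity.

For the free energy, the results say that the low Wiener degrees contribute
equally to the variance. The limiting weight of degree $k$ tends to
$\pi\beta/(4\alpha'(0))$ as $k\to\infty$, and the first $n$ degrees carry
weight of order $n$ up to $n=N^{4/15-\eta}$.

We have not treated zero temperature or $t<N^{-4/15+\eta}$, so the theorems do
not by themselves determine $\mu$. The threshold comes from errors of order
$N^{1/3+\eta}$, which must be small compared with $Nt^{5/2}$. The reduction to
eigenvalues only needs $R^2\ll t$. If $R^2$ stays of order $1/(Nt^2)$, this
condition holds until $t\approx N^{-1/3}$, where $1/t$ matches the total
variance found in \cite{OpenAI}. We therefore expect Theorem~\ref{order} to
extend to that scale, but we have no proof of this.

\end{document}
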